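\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title[A short proof for the Levenberg--Marquardt method]{A short convergence proof for the Levenberg--Marquardt method in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of the convergence theorems of Ishida and Nagayasu for the Levenberg--Marquardt method in Banach spaces under H\"older stability. Each step is constructed as a Bregman projection, and the decrease of the error is read off from a single affine function. The proof needs neither continuous dependence on the regularization parameter nor any estimate of that parameter. It also gives better constants, and it removes a smallness condition from the logarithmic bound on the stopping index.
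\end{abstract}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be real Banach spaces, and let $F\colon\mathcal{D}(F)\subset X\to Y$ be a nonlinear operator. Our subject is the solution of
\begin{equation}\label{eq:problem}
F(x)=y
\end{equation}
by the Levenberg--Marquardt method (LM-method). Assuming a H\"older stability estimate, Ishida--Nagayasu \cite[Theorems~4.1 and~5.1]{IN} proved that the method is well-defined near a solution, that it converges at an explicit rate for exact data, and that for noisy data it reduces the error until the discrepancy principle stops it. We give a simpler proof of both theorems. They appear below, in slightly stronger form, as Theorems~\ref{thm:exact} and~\ref{thm:noisy}.

The parameter choice studied here goes back to Hanke~\cite{Hanke}, and Jin~\cite{Jin} carried it over to Banach spaces. Both work under a tangential cone condition. H\"older stability was used for the Landweber iteration by de~Hoop--Qiu--Scherzer~\cite{dHQS}, and for the LM-method in Hilbert spaces by Ishida--Nagayasu--Nakamura~\cite{INN}. The proof in \cite{IN} is organized around the regularization parameter~$\alpha$. It takes from \cite{Jin} the continuity of the regularized minimizer in $\alpha$, examines the limits $\alpha\to0$ and $\alpha\to\infty$, and finds the parameter by the intermediate value theorem. An error identity then gives a decrease proportional to $1/\alpha$, and a separate upper bound eliminates $\alpha$.

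A second line of work regards a regularized step as a projection onto a sublevel set of the residual, with the parameter as a Lagrange multiplier. In Hilbert spaces, see Boiger--Leit\~ao--Svaiter \cite[Lemma~2.2]{BLS} for linear problems and Leit\~ao--Margotti--Svaiter~\cite{LMS} for the LM-method. Banach space versions of their methods are due to Machado--Margotti--Leit\~ao~\cite{MML} and Margotti--Hafemann~\cite{MH}. We borrow this viewpoint. The argument closest to ours is that of \cite[Theorem~2.6]{LMS}, which combines the Pythagorean inequality with a lower bound on the step length. That combination does not in general reach the constants of \cite{IN}. Our additional step is to test the projection at a point between the current iterate and the solution, a device familiar from Robinson's error bound~\cite{Robinson}. The full decrease then follows in a few lines in which $\alpha$ does not occur, and none of the steps concerning $\alpha$ listed above is needed. The passage from stability to a cone condition and the solution of the final scalar recursion are as in \cite{dHQS,IN,INN}, and we include their proofs.

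Section~\ref{sec:geometry} fixes the facts about Banach spaces that we use. In Section~\ref{sec:LM} we analyze one step of the method, for exact and noisy data together. The two theorems are deduced in Sections~\ref{sec:exact} and~\ref{sec:noisy}.

\section{Geometry of Banach spaces}\label{sec:geometry}
This section contains standard material, for which we refer to Schuster--Kaltenbacher--Hofmann--Kazimierski \cite[Chapter~2]{SKHK}. Subscripts on norms and dual pairings are omitted.

\subsection{Duality mappings}
A Banach space is \emph{smooth} if each nonzero vector has exactly one norming functional of norm one.

\begin{definition}[duality mapping]
For a smooth Banach space $X$, $p>1$ and $x\in X$, we write $J_p(x)$ for the unique element of $X^*$ with $\|J_p(x)\|=\|x\|^{p-1}$ and $\langle J_p(x),x\rangle=\|x\|^p$.
\end{definition}

On a smooth space, the convex function $\frac1p\|\cdot\|^p$ is G\^ateaux differentiable with derivative $J_p$.

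\subsection{Bregman distances}
Errors will be measured by the gap between this function and its tangent planes.

\begin{definition}[Bregman distance]
For a smooth Banach space $X$ and $p>1$, put
\[
D_p(z,x)=\tfrac1p\|z\|^p-\tfrac1p\|x\|^p-\langle J_p(x),z-x\rangle .
\]
The space is \emph{$p$-convex} with constant $C_p>0$ if
\begin{equation}\label{eq:pconvex}
D_p(z,x)\ge\frac{C_p}{p}\|z-x\|^p,\qquad z,x\in X.
\end{equation}
\end{definition}

Substituting $z=x-\widetilde x$ shows that $C_p$ is the same constant as in \cite{IN}. A $p$-convex space is uniformly convex, and hence reflexive by the Milman--Pettis theorem.

\begin{lemma}\label{lem:basic}
Let $X$ be smooth and $p$-convex, and let $x,u\in X$.
\begin{enumerate}
\item If $\varphi\colon X\to[0,\infty)$ is continuous and convex, then $\varphi+D_p(\cdot,x)$ has exactly one minimizer on each nonempty closed convex set.
\item The function $\ell=D_p(\cdot,x)-D_p(\cdot,u)$ is affine, with linear part $J_p(u)-J_p(x)$. This linear part is nonzero if $u\ne x$.
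\item If $u$ lies on the segment from $x$ to a point $v$, then $D_p(v,u)\le D_p(v,x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function is continuous, and it is strictly convex and coercive by \eqref{eq:pconvex}. Since $X$ is reflexive, the direct method applies.

(b) The terms $\frac1p\|z\|^p$ cancel in $\ell(z)$. If $u\ne x$, then $\ell(x)<0<\ell(u)$.

(c) We may write $u=(1-t)x+tv$ with $0<t\le1$, the case $u=x$ being trivial. Then $t\ell(v)=\ell(u)-(1-t)\ell(x)\ge0$.
\end{proof}

\section{LM-method}\label{sec:LM}
We now describe the method of \cite{IN}, for spaces as in Assumption~\ref{asm:spaces} below. Fix $r>1$, $0<\mu<1$ and $\tau>1$. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$, and $\delta=0$ means exact data.

To perform a step from a point $x$, put
\[
g(z)=\|y^\delta-F(x)-F'(x)(z-x)\|,\qquad s=g(x)=\|y^\delta-F(x)\|.
\]
For $\alpha>0$, Lemma~\ref{lem:basic}~(a) provides a unique minimizer $x(\alpha)$ on $X$ of
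\[
\Phi_\alpha(z)=\tfrac1r\,g(z)^r+\alpha D_p(z,x).
\]
As $\Phi_\alpha$ is convex and G\^ateaux differentiable, $z=x(\alpha)$ is equivalent to
\begin{equation}\label{eq:euler}
\alpha\bigl(J_p(z)-J_p(x)\bigr)=F'(x)^*J_r\bigl(y^\delta-F(x)-F'(x)(z-x)\bigr),
\end{equation}
where $J_r$ is the duality mapping of $Y$. The step is \emph{well-defined} if the equation
\begin{equation}\label{eq:rule}
g(x(\alpha))=\mu s
\end{equation}
has exactly one root $\alpha>0$. Its result is then $x_+=x(\alpha)$.

The iterates are $x_0^\delta=x_0$ and $x_{k+1}^\delta=(x_k^\delta)_+$, and we abbreviate $s_k=\|y^\delta-F(x_k^\delta)\|$. If $\delta>0$, the discrepancy principle stops the iteration at the first index $k_*=k_*(\delta,y^\delta)$ with $s_{k_*}\le\tau\delta$. If $\delta=0$, we write $x_k$ for the iterates and never stop, with the convention that $x_{k+1}=x_k$ when $s_k=0$.

\subsection{Assumptions}
Our hypotheses are those of \cite{IN}.

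\begin{assumption}\label{asm:spaces}
The real Banach spaces $X\neq\{0\}$ and $Y$ are smooth, and $X$ is $p$-convex with constant $C_p$.
\end{assumption}

\begin{assumption}\label{asm:operator}
Equation \eqref{eq:problem} has a solution $x^\dagger$. For some $\rho>0$, the set $B=\{x\in X\mid D_p(x^\dagger,x)\le\rho\}$ lies in $\mathcal D(F)$, and $F$ is Fr\'echet differentiable at each of its points. There are $L,\widehat L,C_F>0$ and $\varepsilon\in(0,1]$ such that, for all $x,\widetilde x\in B$,
\begin{gather}
\|F'(x)-F'(\widetilde x)\|\le L\|x-\widetilde x\|,\qquad \|F'(x)\|\le\widehat L,\label{eq:lip}\\
D_p(x,\widetilde x)\le C_F^p\|F(x)-F(\widetilde x)\|^{\frac{1+\varepsilon}{2}p}.\label{eq:holder}
\end{gather}
\end{assumption}

\begin{assumption}\label{asm:small}
We have $\eta<\mu$, where
\[
\widetilde C_\rho=\frac L2\Bigl(\frac p{C_p}\Bigr)^{\frac2p}C_F^{\frac2{1+\varepsilon}}\rho^{\frac{2\varepsilon}{(1+\varepsilon)p}},
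\qquad
\eta=\begin{cases}
\widetilde C_\rho&\text{if }\delta=0,\\
\frac1\tau+\bigl(1+\frac1\tau\bigr)\widetilde C_\rho&\text{if }\delta>0.
\end{cases}
\]
\end{assumption}

In \cite{IN}, the number $1-\eta/\mu$ is called $C_{\mathrm e}$ for exact data and $C_{\mathrm n}$ for noisy data. Assumption~\ref{asm:small} is thus the condition $C_{\mathrm e}>0$, respectively $C_{\mathrm n}>0$, imposed there.

\subsection{Estimates for one step}
Throughout this subsection, Assumptions \ref{asm:spaces}--\ref{asm:small} are in force, and $x\in B$ is a point with $s>\tau\delta$. We begin with the usual cone condition.

\begin{lemma}\label{lem:cone}
We have $g(x^\dagger)\le\eta s$.
\end{lemma}
\begin{proof}
The segment from $x$ to $x^\dagger$ lies in $B$ by Lemma~\ref{lem:basic}~(c). Put $d=D_p(x^\dagger,x)$. Taylor's formula, \eqref{eq:lip} and \eqref{eq:pconvex} give
\[
\|y-F(x)-F'(x)(x^\dagger-x)\|\le\frac L2\|x^\dagger-x\|^2
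\le\frac L2\Bigl(\frac p{C_p}\Bigr)^{\frac2p}d^{\frac{2\varepsilon}{(1+\varepsilon)p}}\,d^{\frac{2}{(1+\varepsilon)p}}.
\]
Using $d\le\rho$ in the first power of $d$ and \eqref{eq:holder} in the second, we bound this by $\widetilde C_\rho\|y-F(x)\|$. Hence $g(x^\dagger)\le\delta+\widetilde C_\rho(s+\delta)\le\eta s$.
\end{proof}

It follows that the closed convex set
\[
K=\{z\in X\mid g(z)\le\mu s\}
\]
contains $x^\dagger$, while $x\notin K$. Let $u$ be the Bregman projection of $x$ onto $K$, that is, the unique minimizer of $D_p(\cdot,x)$ on $K$. The derivative of $D_p(\cdot,x)$ at $u$ is $\xi=J_p(u)-J_p(x)$. It is nonzero by Lemma~\ref{lem:basic}~(b), and minimality gives
\begin{equation}\label{eq:VI}
\langle\xi,z-u\rangle\ge0,\qquad z\in K.
\end{equation}
The next two lemmas both come from this inequality. The first is the Lagrange multiplier rule for one constraint.

\begin{lemma}\label{lem:step}
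The step from $x$ is well-defined, and $x_+=u$.
\end{lemma}
\begin{proof}
Since $\xi\ne0$, \eqref{eq:VI} shows that $u$ is not an interior point of $K$. Thus $g(u)=\mu s$. Let $-\zeta$ be the derivative of the convex function $g^r/r$ at $u$, so that $\zeta$ is the right-hand side of \eqref{eq:euler} at $z=u$. We have $\zeta\neq0$, because $g(x^\dagger)<g(u)$.

If $\langle\zeta,h\rangle>0$, then $u+th\in K$ for small $t>0$, and so $\langle\xi,h\rangle\ge0$. By continuity, the half-space $\{\zeta\ge0\}$ is contained in $\{\xi\ge0\}$. Hence $\ker\zeta\subset\ker\xi$, and $\zeta=\alpha\xi$ for exactly one $\alpha$, which is positive. By \eqref{eq:euler}, this is the only $\alpha$ with $x(\alpha)=u$, and it is a root of \eqref{eq:rule}.

Conversely, let $\alpha'$ be any root of \eqref{eq:rule}. Then $x(\alpha')\in K$, and $\Phi_{\alpha'}(x(\alpha'))\le\Phi_{\alpha'}(u)$ reduces to $D_p(x(\alpha'),x)\le D_p(u,x)$. Therefore $x(\alpha')=u$ and $\alpha'=\alpha$.
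\end{proof}

The second lemma is the main estimate of the paper.

\begin{lemma}\label{lem:descent}
We have
\begin{equation}\label{eq:descent}
D_p(x^\dagger,x_+)\le D_p(x^\dagger,x)-Rs^p,\qquad
R=\frac{C_p(1+\mu-2\eta)(1-\mu)^{p-1}}{p\widehat L^p}>0.
\end{equation}
In particular, $x_+\in B$.
\end{lemma}
\begin{proof}
Consider the affine function $\ell=D_p(\cdot,x)-D_p(\cdot,u)$. Its linear part is $\xi$, so $\ell\ge\ell(u)$ on $K$ by \eqref{eq:VI}. Since $\widehat L\|u-x\|\ge g(x)-g(u)=(1-\mu)s$, inequality \eqref{eq:pconvex} gives
\[
\ell(u)\ge m,\qquad \ell(x)\le-m,\qquad\text{where }m=\frac{C_p}{p}\Bigl(\frac{(1-\mu)s}{\widehat L}\Bigr)^p .
\]
Let $t=(1-\mu)/(1-\eta)\in(0,1)$ and $w=(1-t)x+tx^\dagger$. By convexity and Lemma~\ref{lem:cone}, $g(w)\le(1-t)s+t\eta s=\mu s$. Thus $w\in K$, and
\[
m\le\ell(w)=(1-t)\ell(x)+t\ell(x^\dagger)\le-(1-t)m+t\ell(x^\dagger).
\]
Hence $\ell(x^\dagger)\ge(2/t-1)m=Rs^p$, which is \eqref{eq:descent}.
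\end{proof}

\section{Convergence Analysis for Exact Data}\label{sec:exact}
For $\delta=0$, it remains only to iterate \eqref{eq:descent}.

\begin{theorem}\label{thm:exact}
Let Assumptions \ref{asm:spaces}--\ref{asm:small} hold with $\delta=0$, and let $x_0\in B$. Then all iterates $x_k$ are well-defined and lie in $B$, and $x_k\to x^\dagger$ in norm. Put
\[
c=RC_F^{-\frac{2p}{1+\varepsilon}},\qquad\beta=\frac{1-\varepsilon}{1+\varepsilon}.
\]
Then $c\le1$ if $\varepsilon=1$, and for all $k\ge0$,
\begin{equation}\label{eq:rates}
D_p(x^\dagger,x_k)\le
\begin{cases}
\rho(1-c)^k&\text{if }\varepsilon=1,\\
(c\beta k+\rho^{-\beta})^{-1/\beta}&\text{if }0<\varepsilon<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:constants}
Theorem~4.1 of \cite{IN} states \eqref{eq:rates} with the factor $1+\mu-2\eta$ in $R$ replaced by $2\mu C_{\mathrm e}=2(\mu-\eta)$, which is smaller by $1-\mu$. It therefore follows from Theorem~\ref{thm:exact}. The gain corresponds to the term $D_p(x_{k+1},x_k)$, whose omission is pointed out in \cite[Section~6]{INN}.
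\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemmas~\ref{lem:step} and~\ref{lem:descent} and induction, the iterates are well-defined and stay in $B$. Write $d_k=D_p(x^\dagger,x_k)$. From \eqref{eq:descent}, which is trivial when $s_k=0$, and from \eqref{eq:holder}, we get
\begin{equation}\label{eq:recursion}
0\le d_{k+1}\le d_k-Rs_k^p\le d_k-c\,d_k^{1+\beta}.
\end{equation}

Let $\varepsilon=1$, so that $\beta=0$. The set $B$ contains a point other than $x^\dagger$: if $x^\dagger=av$ with $a\ge0$ and $\|v\|=1$, then $D_p(x^\dagger,tv)=(a^p-t^p)/p-t^{p-1}(a-t)$ tends to $0$ as $t\downarrow a$. Using such a point as the initial guess in \eqref{eq:recursion} shows that $c\le1$. For an arbitrary $x_0\in B$, \eqref{eq:recursion} now gives $d_k\le\rho(1-c)^k$.

Let $\varepsilon<1$. We may assume $d_k>0$. For $j<k$, the convexity of $t\mapsto t^{-\beta}$ and \eqref{eq:recursion} yield
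\[
d_{j+1}^{-\beta}-d_j^{-\beta}\ge\beta d_j^{-\beta-1}(d_j-d_{j+1})\ge c\beta .
\]
Summing over $j$ gives $d_k^{-\beta}\ge c\beta k+\rho^{-\beta}$.

In both cases $d_k\to0$, and so $x_k\to x^\dagger$ by \eqref{eq:pconvex}.
\end{proof}

\section{Convergence Analysis for Noisy Data}\label{sec:noisy}
For $\delta>0$, the same inequality \eqref{eq:descent} controls both the error and the number of steps.

\begin{theorem}\label{thm:noisy}
Let Assumptions \ref{asm:spaces}--\ref{asm:small} hold with $\delta>0$, and let $x_0\in B$. Then $k_*$ is finite, and the iterates $x_0^\delta,\dots,x_{k_*}^\delta$ are well-defined and lie in $B$. They satisfy
\begin{gather}
D_p(x^\dagger,x_{k+1}^\delta)\le D_p(x^\dagger,x_k^\delta),\qquad0\le k<k_*,\label{eq:monotone}\\
D_p(x^\dagger,x_{k_*}^\delta)\le\rho-R\tau^pk_*\delta^p.\label{eq:final}
\end{gather}
Furthermore, $k_*=O(1+|\log\delta|)$, uniformly in $y^\delta$ and $x_0$.
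\end{theorem}

\begin{remark}
This contains \cite[Theorem~5.1]{IN}. There, $R$ has the smaller factor $2\mu C_{\mathrm n}=2(\mu-\eta)$ in place of $1+\mu-2\eta$, and the logarithmic bound requires the additional condition $\mu<1-2\widetilde C_\rho$. We avoid that condition by asking the residual to contract only once it is small, as in the local theory of inexact Newton methods of Dembo--Eisenstat--Steihaug~\cite{DES}. Since sublevel sets of $D_p(x^\dagger,\cdot)$ need not be convex, we connect consecutive iterates through $x^\dagger$ when applying \eqref{eq:lip}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Write $d_k=D_p(x^\dagger,x_k^\delta)$. As long as $s_k>\tau\delta$, Lemmas~\ref{lem:step} and~\ref{lem:descent} produce $x_{k+1}^\delta\in B$ with $0\le d_{k+1}\le d_k-Rs_k^p$. Each step lowers $d_k$ by at least $R(\tau\delta)^p$, so $k_*$ is finite and \eqref{eq:monotone} holds. Summation gives
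\begin{equation}\label{eq:sum}
d_{k_*}+R\sum_{k<k_*}s_k^p\le\rho,
\end{equation}
which implies \eqref{eq:final}.

For the logarithmic bound, let $k<k_*$ and $E=(pd_k/C_p)^{1/p}$. Both $x_k^\delta$ and $x_{k+1}^\delta$ are within distance $E$ of $x^\dagger$. The broken line from $x_k^\delta$ through $x^\dagger$ to $x_{k+1}^\delta$ therefore has length at most $2E$, and it lies in $B$ by Lemma~\ref{lem:basic}~(c). Along it, $\|F'(\cdot)-F'(x_k^\delta)\|\le2LE$, so
\[
\|F(x_{k+1}^\delta)-F(x_k^\delta)-F'(x_k^\delta)(x_{k+1}^\delta-x_k^\delta)\|\le4LE^2 .
\]
By \eqref{eq:rule}, \eqref{eq:holder} and $\|y-F(x_k^\delta)\|\le2s_k$, it follows that
\[
s_{k+1}\le\mu s_k+4LE^2\le\mu s_k+Ms_k^{1+\varepsilon},\qquad M=2^{3+\varepsilon}L(p/C_p)^{2/p}C_F^2 .
\]
Put $q=(1+\mu)/2<1$, and define $\sigma>0$ by $M\sigma^\varepsilon=q-\mu$. Then $s_k\le\sigma$ implies $s_{k+1}\le qs_k$. By \eqref{eq:sum}, at most $\rho/(R\sigma^p)$ indices $k<k_*$ have $s_k>\sigma$. The other indices form a final block of $\{0,\dots,k_*-1\}$. If there are $n\ge1$ of them, then $\tau\delta<s_{k_*-1}\le\sigma q^{n-1}$. Consequently,
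\[
k_*\le\frac{\rho}{R\sigma^p}+1+\frac{\max\{0,\log(\sigma/(\tau\delta))\}}{\log(1/q)} .
\]
The constants $R$, $\sigma$ and $q$ do not depend on $\delta>0$, $y^\delta$ or $x_0$, so the proof is complete.
\end{proof}

\end{document}
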